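\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_t}
\newcommand{\p}{\partial}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Exact lower bounds for Fisher-information convexity\\ along the heat flow in dimensions up to nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Fisher information along the heat flow satisfies
\[
 I(t)I''(t)\geq c_d\,[I'(t)]^2
\]
with an explicit $c_d>0$, for every initial probability measure on $\R^d$ and every $d\leq9$. In particular $c_3=3/4$ and $c_5=1/2$. Earlier work gives a positive constant for $d\leq2$ and the inequality $I''\geq0$ for $d\leq4$. Our constants also hold for the Neumann heat flow on every compact connected manifold of dimension $d\leq9$ with nonnegative Ricci curvature and convex or empty boundary. In this geometric class the dimension range is optimal up to one dimension: on an eleven-dimensional ball we construct a Neumann heat flow whose Fisher information is not convex. The lower bounds come from a piecewise polynomial total derivative and reduce to the positivity of eleven polynomials in one variable, each of degree at most four. We do not improve the known constant $0.926764$ for the flat plane.
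\end{abstract}

\section{Introduction}

Let $M$ be one of the following spaces of dimension $d$:
\begin{enumerate}
\item[(E)] Euclidean space $\R^d$;
\item[(C)] a smooth compact connected Riemannian manifold with nonnegative Ricci curvature, whose boundary is empty or convex (second fundamental form $\mathrm{II}\geq0$).
\end{enumerate}
Given a probability measure $\mu$ on $M$, let $f_t$ be its density after time $t$ under the heat flow
\begin{equation}
 \p_tf_t=\tfrac12\Delta f_t,
\end{equation}
with the Neumann condition if there is a boundary. In case (E), $f_t$ is the convolution of $\mu$ with the centered Gaussian of covariance $t\mathbf 1$. In both cases $u\equiv\log f_t$ is smooth for $t>0$, and the Fisher information is
\begin{equation}
 I(t)=\int_M f_t\,|\nabla u|^2 .
\end{equation}
We ask in which dimensions there is a constant $c>0$, independent of $\mu$ and $t$, such that
\begin{equation}
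 II''\geq c\,(I')^2 .
 \label{eq:main}
\end{equation}

On the line, Cheng and Geng proved $I''\geq0$ and conjectured \eqref{eq:main} with $c=1$ \cite{CG}. Ledoux, Nair, and Wang proved this conjecture \cite{LNW}. In the plane, Liu and Gao obtained $c=1/2$ \cite{LG}, and Zou, Fan, Gao, and Wang showed that $c=1$ fails for every $d\geq2$ \cite{ZFGW}. The closest work to ours is that of Abu-Ajamieh and Huo \cite{AH}, who proved \eqref{eq:main} on $\R^2$ with $c=0.926764$ by a computer-generated certificate. On $\R^3$ and $\R^4$, Guo, Yuan, and Gao proved $I''\geq0$, which is the case $c=0$, by semidefinite programming \cite{GYG}. In case (C), the inequality $I'\leq0$ is due to Ni \cite{Ni}; see \cite{FLZ} for recent extensions.

We prove \eqref{eq:main} in both cases, for every $\mu$ and every $d\leq9$, with the constants
\begin{equation}
 \boxed{\begin{array}{c|ccccccc}
 d&\leq3&4&5&6&7&8&9\\ \hline
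 c_d&0.75&0.58&0.5&0.28&0.15&0.07&0.017
 \end{array}}
 \label{eq:constants}
\end{equation}
This is Theorem~\ref{thm:lower}. Theorem~\ref{thm:ball} shows that in case (C) even $I''\geq0$ can fail in every dimension $d\geq11$.

As in \cite{CG,GYG,AH}, we add a total derivative to an integrand to make it pointwise nonnegative, and as in \cite{AH} the vector field being differentiated is not polynomial. Two features let us go beyond low dimensions. We express $I''$ through the two scalars $\Delta f_t/f_t$ and $|\nabla u|^2$, so that dimension and Ricci curvature enter only through one use of Bochner's formula. We then let the coefficients of the vector field depend piecewise on the ratio of these scalars.

\paragraph{Scope.}
The lower bound requires nothing of $\mu$ beyond being a probability measure. On $\R$ and $\R^2$ the constants of \cite{LNW} and \cite{AH} are larger than ours; our improvement concerns the dimension and the geometry. We do not claim that the values \eqref{eq:constants} are sharp. Our counterexamples have a boundary, so they decide nothing about $\R^d$ for $d\geq10$.

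\section{Heat-flow identities without curvature terms}

Indices refer to an orthonormal frame and are summed when repeated. Subscripts on $u$ denote covariant derivatives. Write $\avg{\psi}\equiv\int_Mf_t\psi$ and
\begin{equation}
 r\equiv u_iu_i,\qquad \ell\equiv\frac{\Delta f_t}{f_t}=u_{ii}+r,\qquad
 X_i\equiv\nabla_i\ell,\qquad Y_i\equiv\tfrac12\nabla_ir=u_{ik}u_k .
\end{equation}
The weighted divergence of a vector field $K_i$ is
\begin{equation}
 \D_iK_i\equiv\nabla_iK_i+u_iK_i=f_t^{-1}\nabla_i(f_tK_i).
\end{equation}

We first justify the operations used below. In case (C), $f_t$ is positive and smooth up to the boundary for $t>0$. If $n$ is the outer normal, the Neumann condition and its time derivative give $u_in_i=X_in_i=0$. Differentiating $u_in_i=0$ along the tangent vector $\nabla u$ gives
\begin{equation}
 Y_in_i=-\mathrm{II}(\nabla u,\nabla u)\leq0\qquad\text{on }\p M.
 \label{eq:boundary}
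\end{equation}

In case (E) we use the moment argument of \cite{AH}. Let $S$ have law $\mu$ and let $Z$ be an independent standard Gaussian vector. With $H_\alpha$ the Hermite polynomials,
\[
 \frac{\p^\alpha f_t}{f_t}(S+\sqrt tZ)=(-1)^{|\alpha|}t^{-|\alpha|/2}\,
 \mathbb E\bigl[H_\alpha(Z)\mid S+\sqrt tZ\bigr].
\]
By the Jensen and H\"older inequalities, $\avg{|\psi|}$ is therefore locally bounded in $t>0$ for every polynomial $\psi$ in spatial derivatives of $u$ of positive order. Since $\p_t(f_t\psi)$ is $f_t$ times another such polynomial, Fubini's theorem allows differentiation under the integral. Moreover, if $K$ is locally Lipschitz and $|K|$ and $|\D_iK_i|$ are bounded by such polynomials, then
\begin{equation}
 \avg{\D_iK_i}=0 .
 \label{eq:divzero}
\end{equation}
To see this, integrate against cutoffs that increase to $1$ and whose gradients tend uniformly to $0$.

In both cases we thus have, for every polynomial $\psi$ in $\ell$ and $r$,
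\begin{equation}
 \avg{\ell\psi+u_i\nabla_i\psi}=0,\qquad
 \avg{\psi\,\D_iX_i}=-\avg{X_i\nabla_i\psi}.
 \label{eq:ibp}
\end{equation}
The choices $\psi=\ell,\ r,\ \ell^2,\ \ell r$ in the first identity give
\begin{align}
 \avg{u_iX_i}&=-\avg{\ell^2},& \avg{u_iY_i}&=-\tfrac12\avg{\ell r},\label{eq:ibp1}\\
 \avg{\ell^3}&=-2\avg{\ell u_iX_i},& \avg{\ell^2r+ru_iX_i}&=-2\avg{\ell u_iY_i}.\label{eq:ibp2}
\end{align}
The heat equation implies
\[
 \p_tf_t=\tfrac12\ell f_t,\qquad \p_tr=u_iX_i,\qquad \p_t\ell=\tfrac12(\D_iX_i+u_iX_i).
\]
Differentiating $I=\avg r$ and using \eqref{eq:ibp1}, we obtain
\begin{equation}
 I'=\avg{u_iX_i+\tfrac12\ell r}=-\avg{\ell^2-\tfrac12\ell r}.
 \label{eq:Iprime}
\end{equation}
Differentiate again and apply the second identity in \eqref{eq:ibp} with $\psi=2\ell-r/2$:
\begin{align*}
 -I''&=\avg{(2\ell-\tfrac12r)\p_t\ell-\tfrac12\ell u_iX_i+\tfrac12\ell^3-\tfrac14\ell^2r}\\
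 &=\avg{-X_iX_i+\tfrac12X_iY_i+\tfrac12\ell u_iX_i+\tfrac12\ell^3-\tfrac14(\ell^2r+ru_iX_i)}.
\end{align*}
By \eqref{eq:ibp2},
\begin{equation}
 \boxed{I''=\avg{\cL},\qquad \cL\equiv X_iX_i-\tfrac12X_iY_i+\tfrac12\ell\,u_i(X_i-Y_i).}
 \label{eq:Isecond}
\end{equation}
This formula contains no curvature term, no boundary term, and no explicit dependence on $d$.

\section{The piecewise lower-bound certificates}

\subsection{Why one square is enough}

Define
\[
 V_i\equiv X_i-\tfrac13(Y_i-\ell u_i).
\]
On the line this is the expression whose square appears in the formula of Cheng and Geng for $I''$ \cite{CG}, and the next step is in the spirit of the one-dimensional argument of \cite{LNW}. Equations \eqref{eq:ibp1} and \eqref{eq:Iprime} give $\avg{u_iV_i}=I'$. Hence $(I')^2\leq I\avg{V_iV_i}$ by the Cauchy--Schwarz inequality.

For a parameter $j\geq0$ put $\theta\equiv3j-\frac12$ and
\begin{equation}
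\begin{aligned}
 \cL_j&\equiv(1+18j)\cL-18j\,V_iV_i\\
 &=X_iX_i+\theta X_i(Y_i-\ell u_i)-2j(Y_iY_i+\ell^2r)-(5j+\tfrac12)\ell u_iY_i .
\end{aligned}
 \label{eq:Lj}
\end{equation}
Then
\begin{equation}
 \avg{\cL_j}\geq0\quad\Longrightarrow\quad II''\geq\frac{18j}{1+18j}\,(I')^2 .
 \label{eq:implies}
\end{equation}

\subsection{A piecewise polynomial vector field}

Divide the real line into finitely many closed intervals. Let $\Phi$ and $G\geq0$ be continuous functions on $\R$ that are polynomials on each interval, of degrees at most two and one respectively. Where $r>0$, set
\begin{equation}
 \boxed{J_i\equiv r^2\Phi(x)\,u_i+rG(x)\,Y_i,\qquad x\equiv\frac\ell r.}
 \label{eq:J}
\end{equation}
Each interval corresponds to a closed sector of the half-plane $\{(\ell,r):r\geq0\}$. On that sector $r^2\Phi(\ell/r)$ and $rG(\ell/r)$ are polynomials in $(\ell,r)$, and the polynomials of different sectors agree wherever the sectors meet. The two coefficients in \eqref{eq:J} therefore extend to locally Lipschitz functions on the closed half-plane. Thus $J$ is locally Lipschitz on $M$. It vanishes where $r=0$, because $u_i=Y_i=0$ there.

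Two Lipschitz fields have the same derivatives almost everywhere on the set where they coincide. So $\D_iJ_i=0$ almost everywhere on $\{r=0\}$. Almost everywhere on $\{r>0\}$, we may compute $\D_iJ_i$ from the polynomials of any interval containing $x$.

\subsection{The local inequality}

Fix $N\geq\max(d,2)$ and put $\nu\equiv1/(N-1)\leq1$. At a point with $r>0$, choose the frame so that its first vector is $\nabla u/\sqrt r$, and write
\[
 X=r^{3/2}(\xi,\xi_\perp),\qquad Y=r^{3/2}(a,a_\perp),\qquad \xi_\perp,a_\perp\in\R^{d-1}.
\]
The first row of the Hessian $u_{ik}$ is $r(a,a_\perp)$, and the complementary block has trace $r(x-1-a)$. Bounding the norm of this block by its trace, as in Yau's gradient estimate \cite{Yau}, gives
\[
 u_{ik}u_{ik}\geq r^2\bigl[a^2+2|a_\perp|^2+\nu(x-1-a)^2\bigr].
\]
For $d=1$ this holds because $x-1-a=0$. Since $\nabla_i\Delta u=X_i-2Y_i$, Bochner's formula and $\mathrm{Ric}\geq0$ give
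\begin{equation}
\begin{aligned}
 \D_iY_i&=u_{ik}u_{ik}+\mathrm{Ric}(\nabla u,\nabla u)+u_i(X_i-Y_i)\\
 &\geq r^2\bigl[a^2+2|a_\perp|^2+\nu(x-1-a)^2+\xi-a\bigr].
\end{aligned}
 \label{eq:bochner}
\end{equation}
By the chain rule and $\D_iu_i=\ell$,
\begin{align*}
 \D_i(r^2\Phi u_i)&=r^3\bigl[x\Phi+\Phi'\xi+(4\Phi-2x\Phi')a\bigr],\\
 \D_i(rGY_i)&=G'X_iY_i+2(G-xG')Y_iY_i+rG\,\D_iY_i .
\end{align*}
We add these to \eqref{eq:Lj} and use \eqref{eq:bochner} together with $G\geq0$. With
\[
 m\equiv G'+\theta,\qquad s\equiv\Phi'+G-\theta x,
\]
the result is
\begin{equation}
 \boxed{\cL_j+\D_iJ_i\geq r^3(\F+\F_\perp),}
 \label{eq:local}
\end{equation}
where
\begin{align}
 \F\equiv{}&\xi^2+(ma+s)\xi+(3G-2xG'-2j)a^2+\bigl[4\Phi-2x\Phi'-G-(5j+\tfrac12)x\bigr]a\notag\\
 &+x\Phi-2jx^2+\nu G\,(x-1-a)^2,\label{eq:F}\\
 \F_\perp\equiv{}&|\xi_\perp|^2+m\,\xi_\perp\!\cdot a_\perp+(4G-2xG'-2j)|a_\perp|^2 .\notag
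\end{align}

We call $(j,\Phi,G)$ an \emph{$N$-certificate} if $\F\geq0$ for all $(\xi,a)\in\R^2$ and all $x$ in each closed interval, with one-sided derivatives at the endpoints. For a certificate, the part of $\F$ of degree two in $(\xi,a)$,
\[
 \xi^2+m\xi a+[(3+\nu)G-2xG'-2j]a^2,
\]
is nonnegative. Since $(3+\nu)G\leq4G$, it follows that $\F_\perp\geq0$ too. Where $r=0$ we have $\cL_j=X_iX_i$. Every $N$-certificate therefore satisfies
\begin{equation}
 \cL_j+\D_iJ_i\geq0\qquad\text{almost everywhere on }M.
 \label{eq:pointwise}
\end{equation}

\subsection{What has to be verified}

Completing the square in \eqref{eq:F} gives
\[
 \F=\bigl(\xi+\tfrac12(ma+s)\bigr)^2+Aa^2+Ba+C,
\]
where
\begin{equation}
\begin{aligned}
 A&=(3+\nu)G-2xG'-2j-\tfrac14m^2,\\
 B&=4\Phi-2x\Phi'-G+2\nu(1-x)G-(5j+\tfrac12)x-\tfrac12ms,\\
 C&=x\Phi+\nu(1-x)^2G-2jx^2-\tfrac14s^2 .
\end{aligned}
 \label{eq:ABC}
\end{equation}
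It is therefore sufficient that, on each interval,
\begin{equation}
 A>0,\qquad 4AC-B^2>0 .
 \label{eq:test}
\end{equation}
These are polynomials in $x$ of degrees at most one and four. Table~\ref{tab:cert} gives data for $N=3,5,9$. In each case $\Phi$ and $G$ are continuous and $G>0$. Condition \eqref{eq:test} is verified in Section~\ref{sec:verify}.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$N$&$j$&row&interval&$G(x)$&$\Phi(x)$\\
\midrule
3&$0.17$&1&$(-\infty,0.4]$&$1-1.5x$&$0.43-0.5x+0.5x^2$\\
&&2&$[0.4,0.8]$&$0.6-0.5x$&$0.304-0.165x+0.45x^2$\\
&&3&$[0.8,\infty)$&$0.2$&$0.06+0.5x$\\
\midrule
5&$0.056$&4&$(-\infty,0.4]$&$0.62-x$&$0.227-0.26x+0.2x^2$\\
&&5&$[0.4,0.8]$&$0.34-0.3x$&$0.167-0.13x+0.25x^2$\\
&&6&$[0.8,\infty)$&$0.1$&$0.031+0.24x$\\
\midrule
9&$0.001$&7&$(-\infty,0]$&$0.45-0.81x$&$0.1404-0.2x+0.09x^2$\\
&&8&$[0,0.4]$&$0.45-0.75x$&$0.1404-0.186x+0.12x^2$\\
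&&9&$[0.4,0.6]$&$0.31-0.4x$&$0.1252-0.18x+0.2x^2$\\
&&10&$[0.6,1]$&$0.1-0.05x$&$0.052+0.029x+0.055x^2$\\
&&11&$[1,\infty)$&$0.05$&$0.014+0.122x$\\
\bottomrule
\end{tabular}
\caption{The three certificates. All decimals are exact.}
\label{tab:cert}
\end{table}

Certificates for the other dimensions are convex combinations of these. Write $G_N$ for the function $G$ of the $N$-certificate. Comparison at the breakpoints and of the slopes at infinity shows that
\begin{equation}
 G_3\leq2G_5,\qquad G_5\leq\tfrac52G_9 .
 \label{eq:compare}
\end{equation}
Let $N_1<N<N_2$, with corresponding values $\nu_1>\nu>\nu_2$. Combine the $N_1$- and $N_2$-certificates with weights $\lambda$ and $1-\lambda$. For fixed $\nu$, the expression \eqref{eq:F} is affine in $(j,\Phi,G)$, so the combination satisfies
\[
 \F\geq\bigl[(1-\lambda)(\nu-\nu_2)G_{N_2}-\lambda(\nu_1-\nu)G_{N_1}\bigr](x-1-a)^2 .
\]
For the following choices the bracket is nonnegative by \eqref{eq:compare}, so the combination is an $N$-certificate:
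\begin{equation}
\begin{array}{c|c|c|c|c}
 N&(N_1,N_2)&\lambda&\text{bracket}&18j\\ \hline
 4&(3,5)&1/5&(2G_5-G_3)/30&1.4184\\
 6&(5,9)&3/8&3(5G_9-2G_5)/320&0.38925\\
 7&(5,9)&1/6&(5G_9-2G_5)/144&0.183\\
 8&(5,9)&1/16&3(5G_9-2G_5)/896&0.079875
\end{array}
 \label{eq:interp}
\end{equation}

\subsection{Why the total derivative has the right sign}

In case (E), $J$ agrees at each point with one of finitely many fields that are polynomial in the derivatives of $u$. Thus \eqref{eq:divzero} applies, and $\avg{\D_iJ_i}=0$. In case (C), the divergence theorem for Lipschitz fields and \eqref{eq:boundary} give
\[
 \avg{\D_iJ_i}=-\int_{\p M}f_t\,rG\;\mathrm{II}(\nabla u,\nabla u).
\]
In both cases, therefore,
\begin{equation}
 \boxed{\avg{\D_iJ_i}\leq0.}
 \label{eq:sign}
\end{equation}

\begin{theorem}[Lower bound up to dimension nine]
\label{thm:lower}
Let $d\leq9$ and let $M$ be as in (E) or (C). For every probability measure $\mu$ on $M$ and every $t>0$,
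\[
 \boxed{I(t)I''(t)\geq c_d\,[I'(t)]^2,}
\]
with $c_d$ given by \eqref{eq:constants}.
\end{theorem}

\begin{proof}
Take $N=\max(d,3)$ and the $N$-certificate from Table~\ref{tab:cert} or \eqref{eq:interp}. Integrating \eqref{eq:pointwise} and using \eqref{eq:sign} gives $\avg{\cL_j}\geq0$. For $N=3,5,9$ we have $18j=3.06,\ 1.008,\ 0.018$, and the other values appear in \eqref{eq:interp}. In every case $18j/(1+18j)>c_d$, so \eqref{eq:implies} gives the claim.
\end{proof}

\section{The explicit construction in dimension eleven}

We construct a positive radial function $f=e^u$ on a ball in $\R^{11}$ that satisfies the Neumann condition and has $\int f\cL<0$. Here $\cL$ is formed from $f$ as in \eqref{eq:Isecond}. Normalizing $f$ does not affect the sign.

\subsection{Radial derivative algebra}

Let $\rho$ be the radius, and let primes on radial functions denote $d/d\rho$. Suppose that $P\equiv-u'$ is positive on $(0,R)$ and vanishes at $0$ and $R$. Then $r=P^2$ and $\ell=P^2-P'-10P/\rho$. The variables of the previous section, together with two new ones, are
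\[
 a=-\frac{P'}{P^2},\qquad \xi=-\frac{\ell'}{P^3},\qquad
 b\equiv\frac{10}{\rho P},\qquad z\equiv a-\frac b{10},\qquad x=1+a-b .
\]
Put $W\equiv f\rho^{10}P^5$ and $d\tau=P\,d\rho$, and let a dot denote $d/d\tau$. Direct differentiation gives
\begin{equation}
 \dot x=2xa-\xi,\qquad \dot b=bz,\qquad \frac{\dot W}W=-(x+4a)=-1-5z+\frac b2 .
 \label{eq:radial}
\end{equation}
Define
\[
 \zeta\equiv\xi-\frac b4+\frac13,\qquad
 \Lambda(b)\equiv\frac{b^2}{15}-\frac{11b}{120}+\frac1{45},\qquad
 U\equiv\frac x6+\frac b{24}-\frac1{30}.
\]
Substituting \eqref{eq:radial} and $a=x-1+b$, one finds
\[
 P^{-6}\cL=\xi^2+\tfrac12(1-b)\xi-\tfrac12xa=\zeta^2+\Lambda(b)+\dot U-(x+4a)U .
\]
The last two terms equal $W^{-1}d(WU)/d\tau$. The function
\[
 WU=f\rho^{10}\Bigl(\frac{\ell P^3}6+\frac{5P^4}{12\rho}-\frac{P^5}{30}\Bigr)
\]
vanishes at $0$ and $R$. Hence, if $f$ is $C^2$ and piecewise smooth,
\begin{equation}
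 \boxed{\frac1{|S^{10}|}\int f\cL=\int W\bigl[\zeta^2+\Lambda(b)\bigr]\,d\tau .}
 \label{eq:radialD}
\end{equation}
The polynomial $\Lambda$ is negative exactly between its roots $b_-=0.314\ldots$ and $b_+=1.060\ldots$.

\subsection{A positive radial profile}

For $\rho\leq\rho_*\equiv2^{-1/2}$ take
\[
 f=(1-\rho^2)^{10}.
\]
In this region $b=(1-\rho^2)/(2\rho^2)$, $a=-(1+b)/10$, and $\xi=-0.18-0.07b$. At $\rho_*$ we have $(b,z)=(0.5,-0.2)$.

For $\rho\geq\rho_*$ we impose $\zeta=0$. That is, we continue $(P,\ell)$ continuously by solving
\begin{equation}
 P'=P^2-\ell-\frac{10P}\rho,\qquad \ell'=\frac{P^3}3-\frac{5P^2}{2\rho}.
 \label{eq:ode}
\end{equation}
Let $[\rho_*,R)$ be the maximal interval on which the solution exists with $P>0$. By \eqref{eq:radial},
\begin{equation}
 \dot b=bz,\qquad \dot z=p(b,z)\equiv2z^2+2z+\tfrac13-0.7bz-0.05b-0.18b^2 .
 \label{eq:plane}
\end{equation}
We follow this solution through two phases.

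\paragraph{First phase: $-0.2\leq z\leq0$.}
Here $b$ decreases. In the identity
\[
 p(b,z)-p(\tilde b,z)=(\tilde b-b)\bigl[0.7z+0.05+0.18(b+\tilde b)\bigr],
\]
the bracket is nonnegative when $b+\tilde b\geq0.5$. Also $p$ is convex in $z$, so it lies above its tangent at $z=-0.2$ and below its chord on $[-0.2,0]$. These facts give
\begin{align*}
 p(b,z)&\geq p(0.5,z)\geq0.85(z+0.215)&&(0<b\leq0.5),\\
 p(b,z)&\leq p(0.4,z)\leq1.32(z+0.216)&&(b\geq0.4).
\end{align*}
By the first bound, $z$ increases to $0$ in finite $\tau$-time. The $\tau$-derivatives of $\log P$ and $\log\rho$ are $-a$ and $b/10$, which are bounded, so this happens before $R$. The value $b_1$ of $b$ at that moment satisfies
\[
 \log\frac{0.5}{b_1}=\int_{-0.2}^0\frac{-z}{p}\,dz\leq\frac{0.215\log(43/3)-0.2}{0.85}<0.44 .
\]
If $b_1\geq0.4$, the second bound would make the same integral at least
\[
 \frac{0.216\log13.5-0.2}{1.32}>0.27>\log1.25,
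\]
which is a contradiction. Therefore
\begin{equation}
 0.32<b_1<0.4 .
 \label{eq:b1}
\end{equation}

\paragraph{Second phase: $z\geq0$.}
In the region $z\geq0$, $0<b\leq z+\frac12$, we have
\begin{equation}
 p(b,z)\geq p(z+\tfrac12,z)>1.12z^2+1.42z+0.26>bz .
 \label{eq:phase2}
\end{equation}
Both $z$ and $z-b$ increase there, so the solution stays in this region, and $b$ increases. By \eqref{eq:phase2}, $z/b^{1.12}$ also increases. Thus $\rho b'=10z\geq\kappa b^{1.12}$ from some point on, with $\kappa>0$, and this forces $R<\infty$.

Since $P=10/(\rho b)$ is bounded, \eqref{eq:ode} shows that $\ell$ is bounded too. The solution therefore extends smoothly beyond $R$, and maximality gives $P(R)=0$. In particular, $b$ runs from $b_1$ to $\infty$ in this phase.

We have obtained a positive, $C^2$, piecewise smooth function $f$ on the closed ball of radius $R$, with zero normal derivative.

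\subsection{The sign of the integral}

Let $W_*=W(\rho_*)$. We estimate the three contributions to \eqref{eq:radialD}.

In the inner region $\zeta=\frac{23}{150}-\frac8{25}b$, so
\[
 \zeta^2+\Lambda=\frac{343}{7500}-\frac{949}{5000}\,b+\frac{317}{1875}\,b^2 .
\]
The substitution $\rho=\rho_*v$ gives
\[
 \frac1{W_*}\int_{\rm inner} Wb^k\,d\tau=\frac{20}{2^k}\int_0^1v^{16-2k}(2-v^2)^{4+k}\,dv .
\]
For $k=0,1,2$ these polynomial integrals equal $1.839940$, $1.279980$, and $0.975375$, each to within $10^{-6}$. Hence
\begin{equation}
 \int_{\rm inner}W(\zeta^2+\Lambda)\,d\tau<0.0062\,W_* .
 \label{eq:part0}
\end{equation}

In the first phase put $\sigma=-z>0$. By \eqref{eq:radial} and \eqref{eq:plane},
\begin{align*}
 \sigma\,\frac d{d\tau}\log\frac{bW}\sigma
 &=6\sigma^2-(3-1.2b)\sigma+\tfrac13-0.05b-0.18b^2\\
 &\geq-\tfrac1{24}+0.25b-0.24b^2 .
\end{align*}
The last expression is positive on $[0.32,0.5]$. So $bW/\sigma$ is at least its initial value $2.5W_*$, and $W\,d\tau\geq2.5W_*b^{-2}|db|$. By \eqref{eq:b1}, $\Lambda<0$ throughout this phase, and
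\begin{equation}
 \int_{\rm first}W\Lambda\,d\tau\leq2.5W_*\int_{0.4}^{0.5}\frac{\Lambda}{b^2}\,db
 =2.5W_*\Bigl(\frac4{225}-\frac{11}{120}\log\frac54\Bigr)<-0.0066\,W_* .
 \label{eq:part1}
\end{equation}

In the second phase write $W\,d\tau=\omega\,b^{-6}db$, where $\omega\equiv b^5W/z$. The weight $\omega$ decreases, because \eqref{eq:phase2} and $b\leq z+\frac12$ give
\[
 \frac{\dot\omega}\omega=-1+\frac b2-\frac pz<0 .
\]
On $[b_1,\infty)$ the polynomial $\Lambda$ changes sign only at $b_+$, from negative to positive. Hence $\omega\Lambda\leq\omega(b_+)\Lambda$, and
\begin{equation}
 \int_{\rm second}W\Lambda\,d\tau\leq\omega(b_+)\int_{b_1}^\infty\frac\Lambda{b^6}\,db
 =\omega(b_+)\,\frac{160b_1^2-165b_1+32}{7200\,b_1^5}<0,
 \label{eq:part2}
\end{equation}
again by \eqref{eq:b1}. Adding \eqref{eq:part0}--\eqref{eq:part2} gives
\begin{equation}
 \boxed{\int f\cL<0.}
 \label{eq:negative}
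\end{equation}

\subsection{Passage to positive time}

\begin{theorem}[Failure of convexity]
\label{thm:ball}
There is a Neumann heat flow on a ball in $\R^{11}$ with $I''(t)<0$ for all sufficiently small $t>0$. For every $d\geq11$, such a flow exists on some flat $d$-dimensional manifold of type (C).
\end{theorem}

\begin{proof}
Normalize the function $f$ above and take it as the initial density. It lies in $H^3$ and satisfies the Neumann condition, so $\Delta f_t=e^{t\Delta/2}\Delta f$ with $\Delta f\in H^1$. The Neumann semigroup is strongly continuous on its form domain $H^1$. Hence $\Delta f_t\to\Delta f$ in $H^1$ as $t\downarrow0$, and elliptic regularity gives $f_t\to f$ in $H^3$. Also $f_t\to f$ uniformly, and $f_t\geq\min f>0$.

The Gagliardo--Nirenberg inequalities on the ball \cite{Nir},
\[
 \|\nabla^kg\|_{L^{6/k}}\leq\mathrm{const}\cdot\|g\|_{H^3}^{k/3}\|g\|_{L^\infty}^{1-k/3}\qquad(k=1,2,3),
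\]
show that $\nabla^kf_t\to\nabla^kf$ in $L^{6/k}$. Each term of $f_t\cL$ is a power of $f_t$ times a product of derivatives of $f_t$ whose orders are at most three and sum to six. By H\"older's inequality, $I''(t)\to\int f\cL$, which is negative by \eqref{eq:negative}.

For $d>11$, take the product of the ball with a flat torus, and an initial density that is constant along the torus. This leaves $I(t)$ unchanged.
\end{proof}

\section{Exact verification of the certificates}
\label{sec:verify}

We check \eqref{eq:test} for each row of Table~\ref{tab:cert}. Let $y\geq0$ be the distance from $x$ to the left endpoint of the interval, or to the right endpoint in rows 1, 4, and 7. Table~\ref{tab:ABC} lists the polynomials \eqref{eq:ABC} in this variable. The bounded intervals have length at most $0.4$, so $A>0$ in every row.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{clll}
\toprule
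row&$4A$&$B$&$C$\\
\midrule
1&$6.8199,\ 9$&$0.84052,\ 2.52995,\ 1.5$&$0.119696,\ 0.43652,\ 0.794975,\ 0.25$\\
2&$5.5999,\ -3$&$0.528795,\ -1.78445,\ 0.5$&$0.05427975,\ -0.329245,\ 0.496975,\ 0.2$\\
3&$1.4399$&$-0.20346,\ -0.54995$&$0.034684,\ 0.27946,\ 0.259975$\\
\midrule
4&$3.837776,\ 5$&$0.4023648,\ 0.888488,\ 0.5$&$0.04790304,\ 0.0967248,\ 0.205044,\ 0.05$\\
5&$2.972576,\ -1.5$&$0.2316048,\ -0.771888,\ 0.15$&$0.01919004,\ -0.1120648,\ 0.132244,\ 0.175$\\
6&$0.741776$&$-0.1054704,\ -0.294888$&$0.01603216,\ 0.1252704,\ 0.125444$\\
\midrule
7&$3.908751,\ 3.645$&$0.387475,\ 0.4969155,\ 0.2025$&$0.040625,\ 0.056725,\ 0.05232775,\ 0.01125$\\
8&$4.061991,\ -3.375$&$0.388704,\ -0.4351055,\ 0.1875$&$0.038826,\ -0.064134,\ 0.05570775,\ 0.02625$\\
9&$2.342391,\ -1.8$&$0.1747668,\ -0.3395955,\ 0.1$&$0.01348264,\ -0.0466068,\ 0.07499775,\ 0.15$\\
10&$0.807791,\ -0.225$&$0.0034852,\ -0.2671605,\ 0.0125$&$0.00056144,\ 0.0067988,\ 0.06218775,\ 0.04875$\\
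11&$0.369991$&$-0.0887535,\ -0.1499955$&$0.02210975,\ 0.0877535,\ 0.06449775$\\
\bottomrule
\end{tabular}
\caption{Exact coefficients, in increasing powers of $y$.}
\label{tab:ABC}
\end{table}

Round the coefficients of $10^5(4AC-B^2)$ down to integers $e_0,\dots,e_4$; they are listed in Table~\ref{tab:disc}. Put $e=e_3+Le_4$ on an interval of length $L$, and $e=e_3$ on a half-line, where $e_4=0$. In every row $e_4\leq0$ and $e\geq0$. Since $y(y-0.2)^2\geq0$,
\[
 e_3y^3+e_4y^4\geq ey^3\geq e\,(0.4y^2-0.04y).
\]
Therefore
\begin{equation}
 10^5(4AC-B^2)\geq e_0+(e_1-0.04e)y+(e_2+0.4e)y^2 .
 \label{eq:minorant}
\end{equation}
The last column of Table~\ref{tab:disc} is this quadratic, with its coefficients again rounded down.

\begin{table}[ht]
\centering\small
\begin{tabular}{crrrrrl}
\toprule
row&$e_0$&$e_1$&$e_2$&$e_3$&$e_4$&lower bound from \eqref{eq:minorant}\\
\midrule
1&$10984$&$-19867$&$42812$&$126990$&$0$&$10984-24947y+93608y^2$\\
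2&$2433$&$-11937$&$5768$&$141350$&$-85000$&$2433-16231y+48708y^2$\\
3&$854$&$17860$&$7189$&$0$&$0$&$854+17860y+7189y^2$\\
\midrule
4&$2194$&$-10427$&$7876$&$32862$&$0$&$2194-11742y+21020y^2$\\
5&$340$&$-437$&$-10409$&$55340$&$-28500$&$340-2195y+7167y^2$\\
6&$76$&$3071$&$609$&$0$&$0$&$76+3071y+609y^2$\\
\midrule
7&$865$&$-1529$&$744$&$3345$&$0$&$865-1663y+2082y^2$\\
8&$662$&$-5330$&$10765$&$8177$&$-12375$&$662-5460y+12055y^2$\\
9&$103$&$-1475$&$10928$&$28428$&$-28000$&$103-2389y+20059y^2$\\
10&$44$&$722$&$-2276$&$3206$&$-1113$&$44+611y-1172y^2$\\
11&$30$&$584$&$136$&$0$&$0$&$30+584y+136y^2$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for $10^5(4AC-B^2)$.}
\label{tab:disc}
\end{table}

In rows 3, 6, and 11 the quadratic has positive coefficients. In row 10 it is positive because $1172y<611$ for $y\leq0.4$. In the other seven rows it has a positive constant term and a negative discriminant. This proves \eqref{eq:test}.

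\section{Power convexity and remaining questions}

Wherever $I>0$, Theorem~\ref{thm:lower} gives, for $\alpha>0$,
\[
 (I^\alpha)''\geq\alpha\,(\alpha-1+c_d)\,I^{\alpha-2}(I')^2 .
\]
The Fisher information is positive unless $M$ is compact and $\mu$ is its normalized volume, in which case $I\equiv0$. So in cases (E) and (C) with $d\leq9$, the function $I^\alpha$ is convex for every $\alpha\geq1-c_d$. In particular,
\begin{equation}
 \boxed{I^{1/4}\text{ is convex for }d\leq3,\qquad I^{1/2}\text{ for }d\leq5,\qquad I^{0.983}\text{ for }d\leq9.}
\end{equation}
The second statement extends the planar theorem of Liu and Gao \cite{LG} to dimension five. The entropy $-\int f_t\log f_t$ has time derivative $I/2$, so its third derivative is nonnegative for $d\leq9$. This extends the range $d\leq4$ of \cite{GYG}.

In class (C), dimension ten is the only one in which Theorems~\ref{thm:lower} and~\ref{thm:ball} leave convexity undecided. Does it hold there? The sharp constants for $2\leq d\leq9$ are also unknown, both on $\R^d$ and in class (C). Finally, how far does \eqref{eq:main} extend on $\R^d$? Theorem~\ref{thm:ball} shows that no $N$-certificate exists for $N\geq11$, so a Euclidean proof in those dimensions would have to distinguish the whole space from a ball with reflecting boundary.

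\end{document}
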